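# BAYES CONSISTENCY OF A MINIMAX APPROACH TO BINARY AND MULTIPLE CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

**Abstract** The Minimax Probability Machine (MPM) of Lanckriet et al. minimizes the worst-case misclassification probability over all distributions with given means and covariances. Kitahara, Mizuno and Nakata extend it to $m$ classes and leave the kernel version for future study. We determine how these methods behave with a universal kernel when the number of samples grows.

Although the binary MPM minimizes a maximum of two Chebyshev bounds, we prove that it attains the Bayes error for equal priors under an explicit overlap condition. This condition holds, for example, whenever the classes have the same null sets. For atomless classes it is necessary and sufficient for consistency with every universal kernel. Without any condition, the limiting error is at most twice the Bayes error, and the factor two is sharp for the Gaussian kernel. For $m$ classes, one-against-one voting among MPMs is consistent for all distributions and all priors after a simple mixing of the input moments. In contrast, the pairwise method which treats all classes at once can have average error close to one while the Bayes error is $O(1/m)$.

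**Keywords:** Optimization, multiple classification, minimax approach, kernel method, Bayes consistency

## 1. Introduction

A classification method is called consistent if its error probability tends to the smallest possible value, the Bayes error, as the training set grows. The Support Vector Machine (SVM) with a universal kernel has this property [14]. There is also a general theory for methods which minimize an average loss [2, 16].

The MPM of Lanckriet et al. [10] lies outside this theory. It keeps two moments of each class and guards against every distribution with those moments. In its kernel version, the worst distributions need not even be supported on the image of the feature map. Its intercept equalizes two bounds and is not fitted to any error rate. So it is not clear that the MPM should approach an optimal rule of any kind.

Kitahara, Mizuno and Nakata [9] extend the MPM to $m$ classes. They find the rationale for combining binary machines unclear, and they treat all classes in one problem. Since they know no efficient method for minimizing the worst-case probability $\bar\alpha$, they minimize a pairwise probability $\bar\beta$, which satisfies $\bar\beta\le\bar\alpha\le(m-1)\bar\beta$. In their experiments, the accuracy is far above the guarantee and close to that of the SVM. They propose kernelization as a next step.

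Several statistical results are related to this question. Cousins and Shawe-Taylor [4] account for estimated moments in the guarantee of the MPM. The closest work is by Kanamori, Takeda and Suzuki [8], who obtain consistency after revising methods of this type so that they correspond to a loss function. Mazuelas et al. [13] prove consistency of a different minimax classifier. Variants of the MPM aimed at other error measures appear in [7, 12]. As far as we know, the limiting error of the MPM itself has not been determined, even for two classes.

We prove the following results.

- The binary kernel MPM attains the Bayes error for equal priors under an overlap condition, and at most twice that error in general (Theorem 3.1). Neither the condition nor the factor can be improved (Theorem 3.2).
- The bound reported by the machine converges to an explicit number between two and four times the Bayes error (Theorem 3.1). Thus a gap between guarantee and accuracy, like the one observed in [9], persists with unlimited data.
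- One-against-one voting is consistent for all distributions and priors after a mixing of the input (Theorem 4.1). For smooth positive densities, it attains the minimax order of convergence without mixing (Theorem 4.2).
- Minimizing $\bar\alpha$ gives at most four times the best possible worst-class error. Minimizing $\bar\beta$ can lose a factor of order $m$ in the actual error, at every optimal solution (Theorems 5.1 and 5.2).

The starting point is a coincidence of two weights. It is classical that the optimal direction is a Fisher direction for a weighted covariance $(1-t)\Sigma_1+t\Sigma_2$ [1, 10]. We observe that the intercept of the MPM corresponds to the same $t$. As a result, the machine computes a least squares estimate of $(p_2-p_1)/((1-t)p_1+tp_2)$, where $p_1,p_2$ are the class densities. This is an affine function of the relative density ratio of Yamada et al. [17], and its sign does not depend on $t$. The main difficulty is that the data choose $t$, and it may tend to $0$ or $1$.

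Section 2 recalls the kernel MPM, and Section 3 finds its limit. Section 4 treats one-against-one voting, and Section 5 treats the two problems of [9]. Section 6 concludes. The proof of Theorem 3.2 is in the Appendix.

## 2. A Minimax Approach with a Kernel

Let $\mathcal X\subset\Re^n$ be a Borel set and $M=\{1,\dots,m\}$. Class $i\in M$ has a distribution $P_i$ on $\mathcal X$, with expectation $E_i$. Its density with respect to a common measure is $p_i$, and we omit that measure from integrals.

A kernel is given by a continuous map $\Phi$ from $\mathcal X$ to a separable Hilbert space, with $\|\Phi\|\le1$. Let $\mathcal F$ be the space of classifiers
$$f(x)=\langle a_f,\Phi(x)\rangle+b_f,$$
each regarded as the pair $(a_f,b_f)$. We call the kernel *universal* if $\mathcal F$ is dense in $L^2(P)$ for every distribution $P$. The Gaussian kernel is universal [15, Section 4.6].

Let $\hat P_i$ be the empirical distribution of $N$ independent samples of Class $i$, with expectation $\hat E_i$. Let $\mu_i$ be the mean of $\Phi$ under $\hat P_i$, and let $\Sigma_i$ be its covariance operator plus $\rho I$. This regularization is the one used in [10]. Unless stated otherwise, $\rho=\rho_N$ satisfies
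$$0<\rho_N\le1,\qquad \rho_N\to0,\qquad N\rho_N^2/\log N\to\infty. \tag{2.1}$$
We define
$$\hat Q_i(f,g)=\hat E_i[fg]+\rho\langle a_f,a_g\rangle=\langle a_f,\Sigma_ia_g\rangle+\hat E_if\,\hat E_ig,\qquad \hat Q_i(f)=\hat Q_i(f,f).$$

Consider a real random variable with mean $\mu$ and variance $\sigma^2>0$. The worst-case probability that it is nonpositive is [10]
$$\frac{\sigma^2}{\sigma^2+\max\{\mu,0\}^2}=\min_{s\ge0}\{(1-s\mu)^2+s^2\sigma^2\}.$$
So the worst-case probability of $f\le0$ in Class $i$, for the estimated and the true moments respectively, is
$$\hat B_i(f)=\min_{s\ge0}\hat Q_i(1-sf),\qquad B_i(f)=\min_{s\ge0}E_i(1-sf)^2 .$$

For $m=2$, we choose Class 1 when $f<0$ and Class 2 when $f>0$. Ties are broken by any measurable rule. The MPM minimizes $\max\{\hat B_1(-f),\hat B_2(f)\}$, and we denote the optimal value by $\hat\alpha$. When $\mu_1\ne\mu_2$, this problem reduces to [10]
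$$\begin{array}{ll}\min&\sigma_1+\sigma_2,\quad\text{where }\sigma_i=\langle a,\Sigma_ia\rangle^{1/2},\\ \text{subject to}&\langle a,\mu_2-\mu_1\rangle=1.\end{array}\tag{2.2}$$
The solution is unique, and it is computed by a second order cone program in the span of the data. Put $S=\sigma_1+\sigma_2$ and $t=\sigma_1/S\in(0,1)$ at the solution. The intercept of the output $f=f_N$ and the optimal value are given by
$$\hat E_1f=-t,\qquad \hat E_2f=1-t,\qquad \hat\alpha=S^2/(1+S^2). \tag{2.3}$$
When $\mu_1=\mu_2$, we have $\hat\alpha=1$ and we put $f_N=0$.

To measure the estimation error, put $\Psi=(\Phi,1)$. Let $\varepsilon$ be the largest Hilbert–Schmidt norm of $(\hat E_i-E_i)[\Psi\otimes\Psi]$ over $i\in M$, and let $\zeta=3\varepsilon/\rho$.

**Lemma 2.1** *For any distributions $\hat P_i$ and any $f,g\in\mathcal F$,*
$$|(\hat E_i-E_i)[fg]|\le\zeta\sqrt{\hat Q_i(f)\hat Q_i(g)}. \tag{2.4}$$
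*For empirical distributions, with probability one, $\varepsilon\le\varepsilon_N:=6\sqrt{\log N/N}$ for all large $N$. Hence $\zeta\to0$.*

**Proof:** Since $b_f=\hat E_if-\langle a_f,\mu_i\rangle$, we have
$$\|a_f\|^2+b_f^2\le3\|a_f\|^2+2\hat E_if^2\le3\hat Q_i(f)/\rho .$$
This gives (2.4). The norm of $\Psi\otimes\Psi$ is at most $2$. So the deviation for one class has mean at most $2/\sqrt N$, and one sample changes it by at most $4/N$. By the bounded differences inequality, it exceeds $2/\sqrt N+4\sqrt{\log N/N}$ with probability at most $N^{-2}$. The Borel–Cantelli lemma completes the proof. □

In particular, $E_if^2\le(1+\zeta)\hat Q_i(f)$ for all $f$, and $\hat Q_i(f)\to E_if^2$ for each fixed $f$.

## 3. Consistency in Binary Classification

In this section $m=2$. Let $e(f)$ be the average of the two actual misclassification probabilities of $f$. Its smallest possible value is $e^*=\frac12\int\min\{p_1,p_2\}$, the Bayes error for equal priors. If $W$ is the set where $f$ chooses a class of strictly smaller density, then
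$$2(e(f)-e^*)=\int_W|p_2-p_1|. \tag{3.1}$$

### 3.1. The MPM as a least squares problem

**Lemma 3.1** *For every $g\in\mathcal F$,*
$$\sqrt{\hat\alpha}\le\sqrt{\hat Q_1(g)}+\sqrt{\hat Q_2(1-g)}. \tag{3.2}$$
*If $\mu_1\neq\mu_2$, the output of the MPM has a positive multiple $h$ such that $u=1+(1-t)h$ and $v=1-th$ satisfy*
$$\hat Q_1(u,\phi)=\hat Q_2(v,\phi)\quad\text{for all }\phi\in\mathcal F, \tag{3.3}$$
$$\hat Q_1(u)=\hat Q_2(v)=\hat E_1u=\hat\alpha. \tag{3.4}$$

**Proof:** For $\tau\in(0,1)$, the classifier $f=g-\tau$ satisfies $1+f/\tau=g/\tau$ and $1-f/(1-\tau)=(1-g)/(1-\tau)$. Hence
$$\hat\alpha\le\max\{\hat Q_1(g)/\tau^2,\ \hat Q_2(1-g)/(1-\tau)^2\}.$$
Taking the infimum over $\tau$ gives (3.2).

Now let $f$ be the output. The optimality condition of (2.2) is $\Sigma_1a/\sigma_1+\Sigma_2a/\sigma_2=S(\mu_2-\mu_1)$, that is,
$$((1-t)\Sigma_1+t\Sigma_2)a=t(1-t)S^2(\mu_2-\mu_1). \tag{3.5}$$
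From (2.3), we also have
$$(1-t)\hat E_1f\,\hat E_1\phi+t\hat E_2f\,\hat E_2\phi=t(1-t)(\hat E_2\phi-\hat E_1\phi).$$
Add this to the inner product of (3.5) with $a_\phi$, and put $h=f/(t(1-t)(1+S^2))$. We get
$$(1-t)\hat Q_1(h,\phi)+t\hat Q_2(h,\phi)=\hat E_2\phi-\hat E_1\phi,$$
which is (3.3). Both $u$ in Class 1 and $v$ in Class 2 have mean $S^2/(1+S^2)$ and regularized variance $S^2/(1+S^2)^2$. This gives (3.4). □

### 3.2. A decomposition of the worst-case probability

For $t\in(0,1)$, define
$$p_{(t)}=(1-t)p_1+tp_2,\qquad h_t=\frac{p_2-p_1}{p_{(t)}},\qquad \|h\|_t^2=\int h^2p_{(t)},\qquad G(t)=\int_{p_1p_2>0}\frac{p_1p_2}{p_{(t)}}.$$
The last integrand is at most $\max\{p_1,p_2\}$. So the same formula defines a continuous convex function $G$ on $[0,1]$. Let $G^*$ be its minimum.

**Lemma 3.2** *Let $t\in(0,1)$, $h\in L^2(P_1+P_2)$, $u=1+(1-t)h$ and $v=1-th$. Then*
$$tE_1u^2+(1-t)E_2v^2=G(t)+t(1-t)\|h-h_t\|_t^2, \tag{3.6}$$
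$$2(e(h)-e^*)\le\|h-h_t\|_t. \tag{3.7}$$
*If $\max\{B_1(-f),B_2(f)\}<1$, then (3.6) is at most this maximum for some $t$ and some positive multiple $h$ of $f$.*

**Proof:** The left side of (3.6) equals $1+t(1-t)\int(h^2-2hh_t)p_{(t)}$. At $h=h_t$ we have $u=p_2/p_{(t)}$ and $v=p_1/p_{(t)}$, and the value is $G(t)$. Completing the square gives (3.6).

On $W$ we have $hh_t\le0$, so $|h_t|\le|h-h_t|$. Then (3.1) and the Cauchy–Schwarz inequality give (3.7).

For the last statement, let $s_1,s_2>0$ attain $B_1(-f)$ and $B_2(f)$. Take $h=(s_1+s_2)f$ and $t=s_2/(s_1+s_2)$. □

### 3.3. The limit of the MPM

We say that the two classes satisfy the *overlap condition* if
$$\int_{p_1p_2>0}\frac{p_2^2}{p_1}\ \ge\int_{p_1p_2>0}p_2\qquad\text{and}\qquad\int_{p_1p_2>0}\frac{p_1^2}{p_2}\ \ge\int_{p_1p_2>0}p_1. \tag{3.8}$$
Infinite values are allowed. By the Cauchy–Schwarz inequality, the condition holds when $P_1$ and $P_2$ have the same null sets. It also holds when they are mutually singular. It fails for the uniform distributions on $[0,1]$ and $[0,2]$.

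**Theorem 3.1** *Let the kernel be universal and let (2.1) hold. For any $P_1,P_2$, the following hold with probability one.*

*(a) $\hat\alpha\to G^*$, and $2e^*\le G^*\le4e^*(1-e^*)$.*

*(b) Under the overlap condition, $e(f_N)\to e^*$.*

*(c) In every case, $\limsup e(f_N)\le2e^*$.*

*The same conclusions hold for any sequence of input distributions with $\zeta\to0$.*

**Proof:** The bound $G\ge2e^*$ follows from $p_{(t)}\le\max\{p_1,p_2\}$. We have $\|h_{1/2}\|_{1/2}\ge\int|p_2-p_1|=2(1-2e^*)$. So (3.6) with $h=0$ gives $G(1/2)\le4e^*(1-e^*)$.

Fix $\tau\in(0,1)$, and approximate $g=\tau p_2/p_{(\tau)}$ in $L^2(P_1+P_2)$ by elements of $\mathcal F$. By (3.2) and the Cauchy–Schwarz inequality,
$$\limsup\hat\alpha\le\frac{E_1g^2}{\tau}+\frac{E_2(1-g)^2}{1-\tau}=G(\tau).$$
Hence $\limsup\hat\alpha\le G^*$. Whenever $\hat\alpha<1$, let $t,h,u,v$ be as in Lemma 3.1. By (2.4), (3.4) and (3.6),
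$$G(t)+t(1-t)\|h-h_t\|_t^2\le(1+\zeta)\hat\alpha .$$
This proves (a).

If $P_1=P_2$, then (b) and (c) are trivial. Otherwise $G^*<1$, so $\hat\alpha<1$ for large $N$, and
$$G(t)\to G^*,\qquad t(1-t)\|h-h_t\|_t^2\to0. \tag{3.9}$$
It suffices to prove (b) and (c) along subsequences on which $t$ converges. If the limit is in $(0,1)$, then $e(f_N)\to e^*$ by (3.7) and (3.9). By symmetry, only the case $t\to0$ remains.

Put $Z=\{p_1=0\}$, and let $r=p_2/p_1$ outside $Z$. In the present case $G^*=G(0)=E_1r$. By (3.9),
$$E_2(v-p_1/p_{(t)})^2=t^2E_2(h-h_t)^2\le t\|h-h_t\|_t^2\to0 .$$
Since $p_1/p_{(t)}$ tends boundedly to the indicator $1_{Z^c}$, we obtain
$$v\to1_{Z^c}\quad\text{in }L^2(P_2). \tag{3.10}$$
On $W\cap Z$ we have $h\le0$, that is, $v\ge1$. So the contribution of $Z$ to (3.1) tends to zero, and
$$2(e(f_N)-e^*)=E_1[|r-1|1_W]+o(1). \tag{3.11}$$

The estimate (3.9) does not control $u$ outside $Z$, so we use the equation (3.3). By (3.4), $\|a_u\|$ and $\|a_v\|$ are at most $\rho^{-1/2}$. For fixed $\phi$, the regularization terms in (3.3) therefore tend to zero. Using (2.4) and (3.10), we get
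$$E_1[u\phi]\to E_2[1_{Z^c}\phi]=E_1[r\phi]\quad(\phi\in\mathcal F),\qquad\limsup E_1u^2\le E_1r. \tag{3.12}$$
Every weak limit point $u^*$ of $u$ in $L^2(P_1)$ satisfies $E_1[u^*\phi]=E_2[1_{Z^c}\phi]$ on $\mathcal F$. Both sides are continuous in $\phi\in L^2(P_1+P_2)$, so $u^*=r$. Thus $r\in L^2(P_1)$ and $u\to r$ weakly.

Under (3.8), we have $E_1r\le E_1r^2$. So (3.12) makes the convergence $u\to r$ strong. Since $|r-1|\le|r-u|$ on $W\setminus Z$, (b) follows from (3.11).

In general, $u\ge1$ on $W\cap\{r<1\}$, and hence
$$E_1[|r-1|1_W]\le E_1[u^21_{r<1}]+E_1[(r-1)1_{r\ge1}].$$
Weak convergence gives $\liminf E_1[u^21_{r\ge1}]\ge E_1[r^21_{r\ge1}]$. By (3.12), the upper limit of the right side is at most
$$E_1[r1_{r<1}]-E_1[(r-1)^21_{r\ge1}]\le E_1\min\{r,1\}=2e^* .$$
This proves (c). □

The next theorem shows that (b) and (c) are best possible.

**Theorem 3.2** *Let $(\rho_N)$ be any sequence satisfying (2.1).*

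*(a) Let $\mathcal X$ be compact, and let $P_1,P_2$ be atomless distributions which violate (3.8). Then there is a universal kernel for which $\limsup e(f_N)>e^*$ with probability one.*

*(b) Fix a Gaussian kernel on $\Re$. Let $0<e_0<1/2$ and $e_1<2e_0(1-e_0)$. Then there are compactly supported $P_1,P_2$ with $e^*=e_0$ for which $\limsup e(f_N)>e_1$ with probability one.*

The proof is in the Appendix. The value $2e_0(1-e_0)$ coincides with the bound of Cover and Hart [5] for the nearest neighbor rule.

Consistency depends on taking the maximum of the two bounds. Suppose that we minimize their sum, as in [7] with equal priors, over all square integrable functions. This means minimizing $E_1g^2/\tau^2+E_2(1-g)^2/(1-\tau)^2$ and using the classifier $g-\tau$. Pointwise minimization in $g$ gives the rule $\tau p_2>(1-\tau)p_1$ and the value $\int p_1p_2/((1-\tau)^2p_1+\tau^2p_2)$. The Bayes threshold $\tau=1/2$ is stationary only if $\int p_1p_2(p_1-p_2)/(p_1+p_2)^2=0$.

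## 4. Consistency in Multiple Classification

Let $\theta_i>0$ $(i\in M)$ be prior probabilities, and put $q_i=\theta_ip_i$. The error of a rule $d:\mathcal X\to M$ is $\sum_i\theta_iP_i\{d\ne i\}$. It exceeds the Bayes error by $\int(\max_iq_i-q_d)$. The one-against-one rule trains an MPM for every pair of classes and chooses a class with the most wins.

### 4.1. Universal consistency

To remove the overlap condition and to allow unequal priors, we modify only the input. Add to $\mathcal X$ an isolated point $*$ whose feature vector is a unit vector orthogonal to all the others. Fix any $\omega\in(0,1)$, and replace $\hat P_i$ by
$$(1-\omega)\hat P_i'+\frac\omega m\sum_{j\in M}\hat P_j',\qquad\text{where }\hat P_i'=\theta_i\hat P_i+(1-\theta_i)\delta_* . \tag{4.1}$$
Here $\delta_*$ is the unit mass at $*$. The constant $\omega$ need not tend to zero.

**Theorem 4.1** *Let the kernel be universal and let (2.1) hold. With probability one, the error of the one-against-one rule tends to the Bayes error in each of the following cases.*

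*(a) The priors are equal, and every pair of classes satisfies (3.8).*

*(b) The distributions and priors are arbitrary, and the input is modified by (4.1).*

**Proof:** Voting among exact pairwise Bayes rules gives a Bayes rule [6]. We make this quantitative by an argument of Landau [11].

Suppose that Class $j$ has the most wins at $x$, and let $i\ne j$. Then $j$ beats $i$, or $j$ beats a class which beats $i$. Otherwise $i$ would have more wins than $j$. Let $W_{kl}$ be the set where the machine for $k,l$ chooses the class with strictly smaller $q$. Summing differences of $q$ along the path from $j$ to a best class, we obtain
$$\int(\max_iq_i-q_d)\le\sum_{k<l}\int_{W_{kl}}|q_k-q_l|. \tag{4.2}$$
In case (a), each term tends to zero by Theorem 3.1(b) and (3.1).

In case (b), apply the transformation (4.1) also to the true distributions. The resulting classes have the same null sets, the extended kernel is universal, and $\varepsilon$ does not increase. On $\mathcal X$, the difference of two new densities is $(1-\omega)(q_k-q_l)$. So Theorem 3.1(b) again shows that each term of (4.2) tends to zero. □

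### 4.2. A rate of convergence

**Theorem 4.2** *Let $\mathcal X=[0,1]^n$. Suppose that the functions $\langle a,\Phi\rangle$ form the Sobolev space $H^s$, $s>n/2$, with $\|a\|$ equivalent to its norm. Let the priors be equal, and let each class have a strictly positive Lebesgue density in $H^s$. With $\rho_N=N^{-2s/(2s+n)}$ and unmodified input, the error of the one-against-one rule exceeds the Bayes error by $O_P(N^{-s/(2s+n)})$.*

The assumption covers Matérn kernels. The rate is the minimax order for classification under smoothness $s$ without a margin assumption [18].

**Proof:** By (4.2), it suffices to treat two distinct classes. Their sample means differ with probability tending to one. We follow the usual analysis of ridge regression [3], uniformly in $t$.

Give $\mathcal F$ the Hilbert norm $|\phi|_\rho^2=E_1\phi^2+\rho\|a_\phi\|^2$. The densities are bounded above and away from zero. The interpolation inequality
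$$\|\phi\|_\infty\le C\|\phi\|_{L^2}^{1-n/2s}\|\phi\|_{H^s}^{n/2s}$$
shows that evaluation at $x$ is represented by an element $k_x$ with $|k_x|_\rho^2\le d_N=O(\rho^{-n/2s})$.

The mean squared Hilbert–Schmidt norm of $(\hat E_i-E_i)[k_x\otimes k_x]$ is at most $d_N^2/N$, which tends to zero. So, for a constant $c>0$ and with probability tending to one, the form $\hat Q_{(t)}=(1-t)\hat Q_1+t\hat Q_2$ is at least $c|\cdot|_\rho^2$ for all $t$.

The space $H^s$ is a Banach algebra in which positive functions are invertible. So the functions $h_t$ are bounded in $H^s$, uniformly in $t\in[0,1]$. By (3.3),
$$\hat Q_{(t)}(h-h_t,\phi)=\langle\xi(t),\phi\rangle_\rho-\rho\langle a_{h_t},a_\phi\rangle,\qquad \xi(t)=\hat E_2\Big[\frac{p_1}{p_{(t)}}k_x\Big]-\hat E_1\Big[\frac{p_2}{p_{(t)}}k_x\Big].$$
For each fixed $t$, both $\xi(t)$ and its derivative have mean zero and mean squared norm $O(d_N/N)$, with a uniform constant. Therefore
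$$\sup_t|\xi(t)|_\rho\le|\xi(0)|_\rho+\int_0^1|\xi'(t)|_\rho\,dt=O_P(\sqrt{d_N/N}).$$
Taking $\phi=h-h_t$ gives $|h-h_t|_\rho=O_P(\sqrt{d_N/N}+\sqrt\rho)=O_P(N^{-s/(2s+n)})$. Now apply (3.7). □

## 5. Treating All Classes at Once

We turn to the kernel versions of the two problems in [9]. Classifiers $f_1,\dots,f_m\in\mathcal F$ assign to Class $i$ the region $R_i=\{f_i<f_j\text{ for all }j\ne i\}$.

Let $\bar\alpha_i$ be the supremum of $\Pr\{y_i\ge y_j\text{ for some }j\ne i\}$ over random vectors $y\in\Re^m$ with $Ey_j=\hat E_if_j$ and $E[y_jy_k]=\hat Q_i(f_j,f_k)$. The *exact problem* and the *pairwise problem* minimize
$$\bar\alpha=\max_i\bar\alpha_i\qquad\text{and}\qquad\bar\beta=\max_{i\ne j}\hat B_i(f_j-f_i),$$
respectively. By a solution we mean any choice whose value is within $o(1)$ of the infimum as $N\to\infty$.

### 5.1. Upper bounds

Let $e^*_{\max}$ be the infimum of the largest class error over all measurable, possibly randomized, rules.

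**Theorem 5.1** *Let the kernel be universal and let (2.1) hold. With probability one, solutions of the exact problem satisfy*
$$\limsup_{N\to\infty}\ \max_iP_i\{x\notin R_i\}\le4e^*_{\max}.$$
*Solutions of the pairwise problem satisfy the same bound with $4(m-1)$ in place of $4$.*

**Proof:** If $y_i\ge y_j$, then $(1+y_i)^2+y_j^2\ge1/2$. So Markov's inequality gives
$$\bar\alpha_i\le2\hat Q_i(1+f_i)+2\sum_{j\ne i}\hat Q_i(f_j).$$
Consider a rule which chooses Class $j$ with probability $\phi_j(x)$, and approximate $-\phi_j$ by $f_j$ in $L^2(\sum_iP_i)$. Since $(1-\phi_i)^2+\sum_{j\ne i}\phi_j^2\le2(1-\phi_i)$, the upper limit of $\inf\bar\alpha$ is at most $4e^*_{\max}$.

Next let $\zeta'>\zeta$. By (2.4), the matrix of the form $\hat Q_i(f,g)-E_i[fg]/(1+\zeta')$ on $1,f_1,\dots,f_m$ is positive semidefinite, and its first entry is positive. It is therefore the moment matrix of a positive multiple of a possibly degenerate normal distribution. Add to this measure the law of $(f_1,\dots,f_m)$ under $P_i$, divided by $1+\zeta'$. The sum is admissible in the definition of $\bar\alpha_i$. Hence $P_i\{x\notin R_i\}\le(1+\zeta')\bar\alpha_i$, and the first statement follows.

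The second follows from $\bar\beta\le\bar\alpha\le(m-1)\bar\beta$ [9, Lemma 3.1]. □

### 5.2. Failure of the pairwise problem

The factor of order $m$ occurs in the actual error, and no choice among the solutions avoids it.

**Theorem 5.2** *For each integer $L\ge1$, there is a constant $C$ with the following property. For all large $K$, there are $m=K(L+1)$ distributions with a common finite support such that:*

*(a) the Bayes rule for equal priors has error at most $C/m$ in every class;*

*(b) for every universal kernel and under (2.1), with probability one, any solutions of the pairwise problem have error at least $1-C/m$ in each of $KL$ classes for all large $N$.*

On the same distributions, the unmodified one-against-one rule is consistent by Theorem 4.1(a).

**Proof:** We use scores $F_l=-f_l$, so the largest score wins. There are $K$ *strong* classes, denoted by $j,k$, and $KL$ *weak* classes, denoted by $i,i'$. Each weak class $i$ has a strong partner $\pi(i)$, and each strong class is the partner of $L$ weak classes. Put
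$$c=\frac{16}{K(K+2/3)},\qquad w=\frac{1-18/K}{K-1}-K^{-3}.$$
Table 1 defines preliminary distributions on distinct points, together with scores $F^0$. Masses and scores which are not specified are zero. Constants in $O(\cdot)$ may depend on $L$. Note that $P_k(x_k)=1-O(1/K)$.

Table 1: Distributions and scores

| Point | Masses (class: mass) | $F^0_j$ | $F^0_i$ |
|---|---|---|---|
| $x_k$ | $k$: the remainder; each $i'$ with $\pi(i')\ne k$: $K^{-3}$ | 15 if $k=j$ | 6 if $k=\pi(i)$; else 9 |
| $z_k$ | $k$: $2c$; each other strong class: $c$ | 5 if $k=j$ | $-4$ if $k=\pi(i)$; else $-9$ |
| $o_{i'}$ | $i'$: $12/K$; $\pi(i')$: $6/K$ | 15 if $\pi(i')=j$ | 18 if $i'=i$; else 6 if $\pi(i')=\pi(i)$; else 9 |
| $\bar o_{i'}$ | $i'$: $6/K$; $\pi(i')$: $12/K$ | 15 if $\pi(i')=j$ | 12 if $i'=i$; else 6 if $\pi(i')=\pi(i)$; else 9 |
| $y_{i'k}$, $k\ne\pi(i')$ | $i'$: $w$; $k$: $K^{-3}$ | 15 if $k=j$ | 9 if $i'=i$; 6 if $k=\pi(i)$ |

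Write $\bar\beta_0(F)=\max_{l\ne l'}B_l(F_l-F_{l'})$ for the objective with true moments.

*Step 1: the minimum of $\bar\beta_0$ is $16/K$.* Call two classes *linked* if both are strong, or if one is the partner of the other. For a linked pair, exchanging the classes permutes their common atoms, and some common atom has unequal masses. So its function $G$ is symmetric about $1/2$ and strictly convex. For both kinds of pair, $G(1/2)=16/K$. Hence $\bar\beta_0\ge16/K$ by Lemma 3.2.

Put $\varphi_{ll'}=(p_l-p_{l'})/(p_l+p_{l'})$ on the support of $P_l+P_{l'}$. On the respective supports, Table 1 gives
$$F^0_j-F^0_k=15\varphi_{jk},\qquad F^0_i-F^0_{\pi(i)}=9\varphi_{i\pi(i)}.$$
By (3.6) and the symmetry, $E_l(1-\varphi_{ll'})^2=G(1/2)$. So linked pairs, in either order, contribute at most $16/K$ to $\bar\beta_0(F^0)$.

The other ordered pairs are checked in Table 2. Its last column is $E_l(1-s(F^0_l-F^0_{l'}))^2$, up to $O(K^{-2})$. Points of total mass $O(K^{-2})$ are disregarded. All four values are below $16/K$ for large $K$.

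Table 2: Pairs which are not linked

| $(l,l')$ | $1/s$ | Values of $F^0_l-F^0_{l'}$ other than $1/s$ | Value |
|---|---|---|---|
| $(j,i)$ | 6 | 9 at the points $z_k$ | $4/K$ |
| $(i,j)$ | 9 | 18 at $o_i$, 12 at $\bar o_i$, $-6$ at $y_{ij}$ | $139/(9K)$ |
| $(i,i')$, same partner | 9 | 12 at $o_i$, 6 at $\bar o_i$ | $2/K$ |
| $(i,i')$, different partners | 9 | 3 at $\bar o_i$ and at $y_{i\pi(i')}$ | $28/(9K)$ |

*Step 2: there is $\kappa>0$ such that $\bar\beta_0(F)\le16/K+\kappa$ implies $F_j(y_{ij})>F_i(y_{ij})$ at every point $y_{ij}$.* Otherwise there are fixed $i,j$ and a sequence of scores with $\bar\beta_0(F)\to16/K$ and $F_j\le F_i$ at $y_{ij}$. Put $k=\pi(i)$.

Apply Lemma 3.2 to the linked pairs $\{j,k\}$ and $\{i,k\}$. In each case $t\to1/2$ and $h\to h_{1/2}$. So there are positive numbers $A,A'$, depending on $F$, such that on the respective supports
$$F_j-F_k=A(\varphi_{jk}+o(1)),\qquad F_i-F_k=A'(\varphi_{ik}+o(1)).$$
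Scale $F$ so that $A+A'=1$. Then $F_j-F_i=A-A'+o(1)$ at both $x_j$ and $y_{ij}$. For a third strong class $k'$, we have $F_j-F_i=A'+o(1)$ at $z_{k'}$.

Let $s$ attain $B_j(F_j-F_i)$. We may assume that this value is at most $1/8$ and that $P_j(x_j)\ge1/2$. Then $s(F_j-F_i)(x_j)\ge1/2$. Thus $F_j-F_i$ is positive at $x_j$ and nonpositive at $y_{ij}$. It follows that $A-A'\to0$, $A'\to1/2$ and $s\to\infty$. The contribution of $z_{k'}$ to $B_j(F_j-F_i)$ then tends to infinity, a contradiction.

*Step 3: common support and sampling.* Replace each $P_l$ by $(1-\gamma)P_l+\gamma U$, where $U$ is uniform on all the points and $0<\gamma\le1/K$. The new objective $\bar\beta_\gamma$ satisfies
$$\bar\beta_\gamma\ge(1-\gamma)\bar\beta_0,\qquad\bar\beta_\gamma(F^0)\le16/K+O(\gamma).$$
On a finite set, a universal kernel represents every function. By Lemma 2.1, solutions $F$ of the sample problem therefore satisfy $\limsup\bar\beta_\gamma(F)\le\bar\beta_\gamma(F^0)$.

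If $\gamma$ is small enough, Step 2 applies to these solutions for all large $N$. Each weak class $i$ then loses all the points $y_{ij}$, whose total mass is $1-O(1/K)$. The Bayes rule assigns $y_{ij}$ to $i$ and $x_j$ to $j$, so its error is $O(1/K)$ in every class. □

## 6. Conclusions

We have shown that the kernel MPM, which is designed only for the worst case, attains the Bayes error for equal priors under the overlap condition (3.8). It never exceeds twice that error in the limit, and both statements are sharp. With the input (4.1), one-against-one voting is consistent for all distributions and priors, and it needs only the binary programs (2.2).

The two formulations of [9] behave differently from each other. The exact problem stays within a factor four of the best worst-class error for every $m$. Its pairwise approximation can misclassify almost all samples of a nearly separable problem.

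We have not characterized the distributions for which one given kernel, such as the Gaussian, is consistent without mixing. We also do not know the best constant in Theorem 5.1.

## A. Proof of Theorem 3.2

### A.1. Necessity of the overlap condition

Lemma 3.1 uses only the invertibility of $\Sigma_1$ and $\Sigma_2$. So it also holds in finite dimensions with $\rho=0$ and positive definite covariance matrices.

Moreover, the solution of (2.2) is norm continuous in the data, as long as the $\Sigma_i$ are invertible and $\mu_1\ne\mu_2$. Indeed, (3.5) and the constraint express $a$ continuously in terms of the data and $t\in[0,1]$. So limit points exist, and each is the unique minimizer for the limit data.

We use $Z$ and $r$ as in the proof of Theorem 3.1. By symmetry, assume $\Delta=E_1r-E_1r^2>0$. Then $E_1r<1$, so $P_2(Z)>0$. Also
$$G(t)=E_1\frac r{1+t(r-1)}\ge G(0)+t\Delta\qquad(0\le t<1). \tag{A.1}$$
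Put $A=\{r<1\}\subset Z^c$, which has positive measure in both classes. Choose $w\in(0,1)$ with $\Delta(1-w)/w\ge9$, and put $\gamma=w(P_1(A)-P_2(A))/3>0$. Define
$$D(f)=\int_{f\cdot(p_2-p_1)<0}|p_2-p_1|\le2(e(f)-e^*).$$
By Fatou's lemma, $D$ is lower semicontinuous under convergence in $(P_1+P_2)$-measure.

Let $V$ be a finite-dimensional space of bounded functions which contains the constants. Call it *regular* if $E_1f^2$ and $E_2f^2$ are positive definite on $V$ and $E_1\ne E_2$ on $V$. Let $f_V$ be the output of the MPM on $V$, with true moments and $\rho=0$.

Both spaces $L^2(P_i)$ have infinite dimension. So regular subspaces of $C(\mathcal X)$ exist, and any continuous function can be adjoined to one after an arbitrarily small uniform perturbation.

**Lemma A.1** *Every regular $V\subset C(\mathcal X)$ is contained in a regular $V'\subset C(\mathcal X)$ with $D(f_{V'})>\gamma$.*

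**Proof:** Let $r_V$ be the projection of $r$ onto $V$ in $L^2(P_1)$. After enlarging $V$, we may assume $E_1(r_V-r)^2\le\gamma$. Then $P_1\{r_V<-1\}\le\gamma$.

By Lyapunov's theorem, an atomless finite-dimensional vector measure has convex range. So there is $A'\subset A$ with $E_i[\phi1_{A'}]=wE_i[\phi1_A]$ for $\phi\in V$ and $i=1,2$. Put
$$\psi=\frac{1_{A'}-w1_A}{\sqrt{w(1-w)P_1(A)}},\qquad\chi=1_Z+\tau\psi\quad(\tau>0).$$
Then $E_1\psi^2=1$, and $\psi$ is orthogonal to $V$ in both classes. Since $E_i[\chi\psi]>0$, the space $V+\Re\chi$ is regular.

Apply Lemma 3.1 to this space, and let $\tau\to0$. Taking $g=\chi$ in (3.2) gives $\limsup\hat\alpha\le G(0)$. By (3.4), (3.6) and (A.1),
$$t\to0,\qquad\hat\alpha\to G(0),\qquad t\|h-h_t\|_t^2\to0.$$
Thus (3.10) holds, and (3.3) gives $E_1[u\phi]\to E_1[r\phi]$ for $\phi\in V$.

Write $u=u'+c\chi$ with $u'\in V$. Then $u'\to r_V$ uniformly, and (3.4) gives
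$$c^2\tau^2=\hat\alpha-E_1u'^2\to E_1r-E_1r_V^2\ge\Delta.$$
On $Z$, the function $tu=1-(1-t)v$ tends to $1$ in $P_2$-measure, while $tu'\to0$. So $c>0$ for small $\tau$.

On $A'$ we have $\psi\ge\sqrt{(1-w)/w}$, and hence $c\tau\psi\ge3-o(1)$. For small $\tau$, it follows that $u>1$, that is $h>0$, on $A'\cap\{r_V\ge-1\}$. Therefore
$$D(h)\ge P_1(A')-P_2(A')-\gamma=2\gamma.$$
Finally, replace $\chi$ by a continuous function sufficiently close to it in $L^2(P_1+P_2)$. □

**Proof of Theorem 3.2(a):** Lemma A.1 gives regular spaces $V_1\subset V_2\subset\cdots$ whose union is dense in $C(\mathcal X)$, with $D(f_{V_l})>\gamma$. Take a basis $1,\phi_1,\phi_2,\dots$ adapted to this chain. We put $\Phi=(\lambda_j\phi_j)_{j\ge1}$ and choose positive weights $\lambda_j$ block by block.

Suppose that the weights for $V_l$ are fixed, and set the later ones temporarily to zero. Then $f_N\to f_{V_l}$ with probability one. So there is $N_l>N_{l-1}$ with
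$$\Pr\{D(f_{N_l})>\gamma\}>1-2^{-l}.$$
For this fixed $N_l$ we have $\rho>0$. By continuity of the output, the inequality persists whenever the later coordinates of $\Phi$ have sufficiently small uniform norm.

Choose the later weights to respect all these bounds, and so that the series for $\Phi$ converges uniformly with $\|\Phi\|\le1$. The resulting kernel is universal. By the Borel–Cantelli lemma, with probability one, $e(f_{N_l})>e^*+\gamma/2$ for all large $l$. □

### A.2. Sharpness of the factor two

Put $r=2e_0$, and choose $w\in(0,r)$ with $w+r(1-w)>2e_1$. Fix $u_1>1$ close to $1$. For small $\kappa>0$, put
$$u_0=\frac{r+\kappa-wu_1}{1-w},\qquad\Lambda=\frac{w(u_1-r)}\kappa,\qquad T=r+\kappa .$$
For all sufficiently small $\kappa$,
$$0<u_0<1,\qquad\Lambda>1,\qquad(1-w)u_0^2+wu_1^2<T<1, \tag{A.2}$$
because the first and last relations hold at $u_1=1$, $\kappa=0$.

Let $P$ and $\nu$ be distributions with disjoint finite supports $X_P$ and $X_\nu$. Write $P^{y}$ for the translate of $P$ by $y$. With $\ell=\rho_N^{1/3}$, define
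$$P'=(1-w)P+wP^{\ell},\qquad(1-r)\nu'=(1-T)\nu+\kappa P^{\Lambda\ell}. \tag{A.3}$$
For large $N$, these distributions again have disjoint supports.

**Lemma A.2** *Fix $P,\nu,\kappa$, and take the classes $P'$ and $rP'+(1-r)\nu'$. For any input distributions with $\varepsilon\le2\varepsilon_N$, we have $u(x)\to u_0$ and $u(x+\ell)\to u_1$ for each $x\in X_P$ as $N\to\infty$. The convergence is uniform over such inputs.*

**Proof:** It suffices to treat an arbitrary sequence of inputs. We use two properties of the Gaussian kernel. First, $|f'|$ and $|f''|$ are at most a constant times $\|a_f\|$. Second, $\mathcal F$ contains all polynomials multiplied by a fixed Gaussian, so it can interpolate values and derivatives at finitely many points.

Take $g=0$ on $X_P$ and $g=1$ on $X_\nu$ in (3.2). This gives $\limsup\hat\alpha\le T<1$, so $u$ and $v$ are defined for large $N$.

For $x\in X_P$, call $\{x+\xi\ell:\xi=0,1,\Lambda\}$ a *cluster*, and label its points by $(x,\xi)$. With these labels, the two classes do not depend on $N$. Call a function on the clusters a *pattern* if it is affine in $\xi$ on each cluster.

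By (3.4), $\|a_u\|$ and $\|a_v\|$ are at most $\rho^{-1/2}$. So $u$ and $v$ differ from patterns by $O(\ell^2\rho^{-1/2})=o(1)$. By (2.4) and (3.4), they are bounded at $\xi=0,1$, and hence also at $\xi=\Lambda$. Pass to a subsequence on which $u,v$ converge to patterns and $t,\hat\alpha$ converge. We keep the same letters for the limits.

Every pattern $\phi$ is a limit of functions $\phi^0+\phi^1/\ell$ which vanish on $X_\nu$. Here $\phi^0,\phi^1\in\mathcal F$ are fixed, and $\phi^1$ also vanishes on $X_P$. Since $\sqrt\rho/\ell\to0$, the regularization terms in (3.3) disappear for these functions. With (2.4), we get
$$E_1[u\phi]=E_2'[v\phi], \tag{A.4}$$
where $E_2'$ integrates Class 2 over the clusters only. Its total mass is $T$.

Let $\bar u$ be the pattern with values $u_0,u_1$ at $\xi=0,1$. Checking $\phi=1$ and $\phi=\xi$ on each cluster shows that $E_1[\bar u\phi]=E_2'\phi$ for every pattern.

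Put $g=tu=1-(1-t)v$. By (3.4) and the Cauchy–Schwarz inequality,
$$\sqrt T\ge\sqrt{\hat\alpha}\ge\sqrt{E_1g^2}+\frac{E_2'(1-g)}{\sqrt T}\ge\sqrt T+\sqrt{E_1g^2}\Big(1-\sqrt{E_1\bar u^2/T}\Big).$$
By (A.2), this forces $\hat\alpha=T$ and $E_1g^2=0$. Since $E_1g=t\hat\alpha$ by (3.4), we have $t=0$. So $v=1$ on the clusters, and (A.4) gives $u=\bar u$. □

**Proof of Theorem 3.2(b):** Start with $P=\delta_0$ and $\nu=\delta_{-1}$, and repeat the step (A.3). At step $l$, first choose $\kappa_l$ and then $N_l>N_{l-1}$, and put $\ell_l=\rho_{N_l}^{1/3}$. By Lemma A.2, we can ensure that
$$u(x)\le1-c_l,\qquad u(x+\ell_l)\ge1+c_l\qquad(x\in X_P) \tag{A.5}$$
for some $c_l>0$ and all inputs allowed in that lemma.

The later values of $\kappa$ and $\ell$ can be made as small as we wish. We choose them so that the following hold.

- The measures $\nu$ converge in total variation to a purely atomic distribution $\nu_\infty$ with bounded support.
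- The measures $P$ converge to the law $P_1$ of $\sum_lY_l\ell_l$, where the $Y_l$ are independent Bernoulli variables with mean $w$. We have $\sum_{k>l}\ell_k<\ell_l$, so $P_1$ is atomless.
- With $P_2=rP_1+(1-r)\nu_\infty$, the operators $E_i[\Psi\otimes\Psi]$ are within $\varepsilon_{N_l}$ of those at step $l$.
- A displacement of at most $\sum_{k>l}\ell_k$ changes any $f$ with $\|a_f\|\le\rho_{N_l}^{-1/2}$ by less than $c_l$.

Since $\nu_\infty$ and $P_1$ are mutually singular, $e^*=r/2=e_0$. By Lemma 2.1, with probability one, the samples from $P_1,P_2$ are an allowed input at step $l$ for all large $l$. By (A.5), $f_{N_l}$ then assigns the point $\sum_kY_k\ell_k$ to Class 2 exactly when $Y_l=1$. Hence $2e(f_{N_l})\ge w+r(1-w)>2e_1$. □
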